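# LOOPS IN DECODER ATTENTION ARE LIMITED BY BIN PACKING, AND TURÁN HEADS MAXIMIZE HIGHER TOTAL PERSISTENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological hallucination detectors compute Vietoris–Rips barcodes of attention matrices. We ask which barcodes can occur when the matrix ranges over all $N\times N$ lower-triangular row-stochastic matrices and distance is one minus symmetrized attention. In degree one the answer is a bin-packing condition: the attention levels at which bars are born must fit into $N-2$ unit bins, with the largest item of each bin counted twice. Conversely, every barcode satisfying this condition occurs, up to bottleneck distance $\epsilon$ and with $O(\epsilon^{-1}\log\epsilon^{-1})$ extra tokens. Exact realizability on a given number of tokens is NP-complete. In every degree $k\ge1$ and for every $N$, we find the exact maximum of total persistence, and all maximizers when it is positive. The maximum is $N-2\ln N+O(1)$ for $k=1$, is asymptotic to $N^k/(k^2(k+1)^{k-1})$ for fixed $k$, and is attained by a head that attends along a Turán graph. Finally we determine how a first-token sink changes this maximum for fixed $k$ and large $N$. A fixed positive bound on the coning defect lowers it by at most an additive constant. A fixed mean sink attention below one lowers it by at most a constant factor. A fixed positive lower bound on every token's sink attention makes it $O(N)$.

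## 1 INTRODUCTION

Persistent homology turns an attention matrix into barcodes, which have been used to detect generated text and hallucinations (Kushnareva et al., 2021; Bazarova et al., 2026). In decoders these barcodes are shaped by the attention sink at the first token (Xiao et al., 2024; Binkowski et al., 2026). Anonymous (2026) quantified this effect through the *coning defect* $\delta_0$, proving that no bar in positive degree is longer than $\delta_0$.

That theorem holds for every symmetric dissimilarity, so it makes no use of the two properties that define decoder attention: a token has one unit of weight to spend, and it cannot spend it on later tokens. It also leaves total persistence undetermined, because the resulting bound is $\delta_0$ times an unknown number of bars. We ask: **which barcodes can decoder attention produce, and how much does a sink restrict them?**

**Contributions.**

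1. **An inverse theorem in degree one** (§3). Births obey a bin-packing constraint. At any fixed resolution this is the only constraint, up to an additive constant in the number of tokens (Theorem 1, Corollary 1). The realizing matrix has the smallest coning defect that its barcode allows, which gives a converse to the bar-length bound of Anonymous (2026). The exact problem is NP-complete (Proposition 1).
2. **The exact maximum of total persistence** (§3). For every $k\ge1$ and $N\ge2k+2$ we find the maximum and every matrix that attains it (Theorem 2).
3. **The worst case under a sink** (§4). The coning defect, the mean sink attention and the minimum sink attention affect the maximum on three different scales (Theorem 3).

## 2 BACKGROUND AND RELATED WORK

**Topology of attention.** The closest work is Anonymous (2026), whose filtration and notation we use. Besides the bar-length bound, it gives a linear lower bound on expected 1D total persistence under i.i.d. uniform weights, which are not row-stochastic, and it measures growth exponents on real models. We know of no earlier realization theorem or exact extremal theorem for barcodes of causal row-stochastic matrices.

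**Extremal flag complexes.** Turán graphs maximize each Betti number of a flag complex on a given number of vertices (Kozlov, 1997; Beers & Botnan, 2025; see also Adamaszek, 2014). Beers and Botnan also maximize total persistence over certain filtrations that add one edge per unit of time. We take two ideas from them: bounding the effect of a vertex by the Turán number of its link (their Corollary 12), and counting 1D bars in a triangle-free subgraph (their Proposition 22). The nested Turán graphs of our extremal head also occur in their filtration. In our problem the filtration times are themselves variables, subject to one budget per vertex. The order $N^k$ then follows from simple counting; the new content is the exact value and the equality case.

**Inverse problems.** Without constraints, every finite barcode in positive degree is realized by a filtered wedge of spheres and discs (Lesnick, 2015; Oudot & Solomon, 2018). Leygonie & Tillmann (2021) study the fibers of the barcode map on a fixed complex. Our construction is a wedge of this kind in which many bars share one token, so that the number of tokens nearly matches a lower bound.

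## 3 THEORY: ROW BUDGETS LIMIT THE VIETORIS–RIPS BARCODE

An *attention matrix* is a lower-triangular row-stochastic matrix $A$ on tokens $0,\dots,N-1$. Zero entries are allowed. We write $\mathrm{dgm}_k(A)$ for the Vietoris–Rips barcode of $D=1-\max(A,A^\top)$, with zero diagonal, over a fixed field. The total persistence $P_k(A)$ is the sum of the finite bar lengths.

We index the filtration by the attention *level* $t=1-\text{distance}$. Let $G_t$ be the graph with an edge $uv$ whenever $v<u$ and $A_{uv}\ge t$. The complex at level $t$ is the flag complex of $G_t$. It grows as $t$ decreases and is a simplex at $t=0$. A bar in positive degree is thus an interval $(y,x]$ with *birth* $x$ and *death* $y$, where $0\le y<x\le1$. Writing $\beta_k(G)$ for the reduced Betti number of the flag complex of $G$, we have
$$P_k(A)=\int_0^1\beta_k(G_t)\,dt .$$
The star weight $S_0$, the mean sink attention $\bar m$ and the coning defect $\delta_0$ are given by
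$$S_0=\sum_{u\ge1}(1-A_{u0})=(N-1)(1-\bar m),\qquad \delta_0=\max_{1\le v<u}\big[A_{uv}-\min(A_{u0},A_{v0})\big]_+ .$$

**Fact 1** (Anonymous, 2026, Theorem 1). *Every bar in degree $k\ge1$ has length at most $\delta_0$, and $P_0\le S_0$.*

The flag complex of a complete multipartite graph with non-empty classes of sizes $n_1,\dots,n_r$ is a join of discrete sets. Its reduced homology lies in degree $r-1$ and has rank $\prod_i(n_i-1)$. The Turán graph $T_r(n)$ is the complete $r$-partite graph on $n$ vertices whose class sizes differ by at most one. Put
$$\tau_r(n)=\prod_{i=0}^{r-1}\Big[\Big\lfloor\frac{n+i}{r}\Big\rfloor-1\Big]_+ .$$
This number is non-decreasing in $n$, is at most $(n/r)^r$, and vanishes exactly when $n<2r$.

**Fact 2** (Kozlov, 1997; Beers & Botnan, 2025, Theorem 10). *For $r\ge1$, every graph $G$ on $n$ vertices satisfies $\beta_{r-1}(G)\le\tau_r(n)=\beta_{r-1}(T_r(n))$.*

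**Which 1D barcodes occur.** By a *barcode* $\mathcal B$ we mean a finite multiset of intervals $(y_i,x_i]$ with $0\le y_i<x_i\le1$.

**Definition 1** (Packing number). A non-empty collection of bars *fits in a row* if its births satisfy
$$\max_i x_i+\sum_i x_i\le1 .$$
Let $\mathrm{pack}(\mathcal B)$ be the least number of parts in a partition of $\mathcal B$ into such collections. It is infinite if some birth exceeds $\frac12$. Let $\ell(\mathcal B)$ be the length of the longest bar, with $\ell(\emptyset)=0$. Let $h(\mathcal B)=\sum_y\lfloor1/x_y\rfloor$, where $y$ runs over the distinct deaths and $x_y$ is the smallest birth of a bar with death $y$.

**Theorem 1** (Realization by bin packing).

*(a) If $\mathcal B=\mathrm{dgm}_1(A)$ for an attention matrix on $N\ge2$ tokens, then*
$$N\ge\mathrm{pack}(\mathcal B)+2,\qquad \delta_0\ge\ell(\mathcal B),\qquad S_0\ge P_0\ge\sum_i x_i\ge P_1 .$$

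*(b) For every barcode $\mathcal B$ and every integer $N\ge\mathrm{pack}(\mathcal B)+1+2h(\mathcal B)$, some attention matrix on $N$ tokens has*
$$\mathrm{dgm}_1(A)=\mathcal B,\qquad \delta_0=\ell(\mathcal B),\qquad S_0\le\sum_i x_i+2h(\mathcal B).$$

*Proof sketch (full proof in Appendix A.2).* A token with $j\ge1$ edges to earlier tokens closes at most $j-1$ independent loops. Births can therefore be charged to entries other than the row maxima, which gives the packing. For the converse, use one token per bin. It attends to the sink and, with weights equal to its births, to a few anchor tokens that all bins share. The loops through an anchor die when that anchor joins the sink. □

One matrix thus meets all three lower bounds at once: the bound on $\delta_0$ exactly, and those on $N$ and $S_0$ within $2h(\mathcal B)$. This overhead does not depend on the multiplicities of the bars. At a fixed resolution it does not depend on the barcode at all.

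**Corollary 1** (Deaths are free at fixed resolution). *Let $0<\epsilon\le\frac12$ and $h_\epsilon=\epsilon^{-1}(1+\ln\epsilon^{-1})$. If $N\ge\mathrm{pack}(\mathcal B)+1+2h_\epsilon$, then some attention matrix on $N$ tokens has a 1D barcode within bottleneck distance $\epsilon$ of $\mathcal B$, with $\delta_0\le\ell(\mathcal B)$ and $S_0\le\sum_ix_i+2h_\epsilon$.*

For instance, precision $N^{-1/2}$ costs $O(\sqrt N\log N)$ extra tokens.

**Remark 1** (Exact deaths have a cost). Take $n\ge1$ bars with birth $\frac12$ and distinct deaths in $(\frac13,\frac12)$. Their packing number is $n$, but an exact realization needs at least $2n+2$ tokens (Appendix A.2). So the overhead in Theorem 1(b) cannot be replaced by an absolute constant.

**Proposition 1** (Exact realizability). *Given a barcode with rational endpoints and an integer $N$ in unary, it is NP-complete to decide whether it is the 1D barcode of an attention matrix on $N$ tokens.*

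**The largest total persistence.** Fix $k\ge1$ and put
$$g=\tau_k,\qquad d_u=u-\Big\lfloor\frac{u}{k+1}\Big\rfloor .$$

**Definition 2** (Turán head). Color token $u$ by $u\bmod(k+1)$. In the *Turán head*, each token $u\ge1$ attends uniformly to the $d_u$ earlier tokens whose color differs from its own.

**Theorem 2** (Turán heads are extremal). *For $k\ge1$ and $N\ge1$, the maximum of $P_k$ over attention matrices on $N$ tokens is*
$$M_k(N)=\sum_{u=1}^{N-1}\frac{g(d_u)}{d_u},$$
*and the Turán head attains it. For $N\ge2k+2$, a matrix attains it if and only if its tokens can be colored with $k+1$ colors so that:*

*(i) for each $n$ with $2k+2\le n\le N$, the color classes among the first $n$ tokens differ in size by at most one;*

*(ii) $A_{uv}=0$ whenever $v<u$ have the same color;*

*(iii) whenever $v<u$ have different colors, $A_{uv}=1/d_u$ if $u\ge2k+1$, and $A_{uv}\ge1/(2k)$ if $u\le2k$.*

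*Moreover,*
$$M_1(N)=N-1-\sum_{u=1}^{N-1}\frac1{\lceil u/2\rceil}=N-2\ln N+O(1),$$
$$M_k(N)=\frac{N^k}{k^2(k+1)^{k-1}}+O_k(N^{k-1})\qquad(k\ge2).$$

*Proof sketch (full proof in Appendix A.4).* At each level, bound the homology of a prefix by Fact 2, and bound the contribution of each later token through its number of earlier neighbors. Let the prefix grow as the level falls, so that token $u$ joins it at a level $\lambda_u$. After integration the bound splits into one problem per row, and a uniform row is optimal in each. The levels $\lambda_u$ can be chosen in non-increasing order so that the optimal support of row $u$ has exactly $d_u$ elements. □

Without the row budget, the maximum over dissimilarities in $[0,1]$ is $\tau_{k+1}(N)\sim(N/(k+1))^{k+1}$, by Fact 2. The budget removes exactly one power of $N$.

**Remark 2** (Softmax heads). Let $z_0,\dots,z_k$ be the unit vertices of a centered regular simplex in $\mathbb R^k$. Give each token of color $c$ the key $z_c$ and the query $-Cz_c$. The logits are $-C$ within a color and $C/k$ between colors, so causal softmax converges to the Turán head as $C\to\infty$. Total persistence is continuous in $A$, because changing the entries by at most $\eta$ changes $G_t$ only on a set of levels of measure at most $\binom N2\eta$. Hence $M_k(N)$ is also the supremum over softmax heads of dimension $k$.

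## 4 RESULTS UNDER AN ATTENTION SINK

There are three natural ways to say that token 0 is a sink: the coning defect is small, the mean sink attention is large, or every token gives the sink some attention.

**Theorem 3** (Three sink conditions). *Fix $k\ge1$. All maxima are over attention matrices on $N$ tokens.*

*(a) For $0<\delta\le1$,*
$$\max_{\delta_0\le\delta}P_k\ \ge\ \sum_{u=1}^{N-1}g(d_u)\min\Big(\delta,\frac1{d_u}\Big)\ \ge\ M_k(N)-\frac{2}{(k\delta)^k}.$$
*For $k=1$ the first inequality is an equality.*

*(b) For $0<\sigma\le1$ and $N\ge8k/\sigma$,*
$$\frac{\sigma^{\min(k,2)}N^k}{8(4k)^k}\ \le\ \max_{\bar m\ge1-\sigma}P_k\ \le\ 2\,\sigma^{\min(k,2)}N^k .$$

*(c) For $0<m\le1$ put $\mu_k(m)=\max_{d\ge1}g(d)\big(\frac1d-m\big)$, where $d$ runs over the integers. For $N>1/m$,*
$$\Big(N-1-\frac1m\Big)\mu_k(m)\ \le\ \max_{\min_uA_{u0}\ge m}P_k\ \le\ (N-1)\,\mu_k(m).$$

The proof is in Appendix A.5.

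**A small defect leaves the worst case almost unchanged.** If $\delta_0=0$ then $P_k=0$. Yet whenever $N\delta\to\infty$, the condition $\delta_0\le\delta$ still permits $(1-o(1))M_k(N)$. Anonymous (2026) reports a median defect of $0.069$ on long retrieved contexts. At $N=1000$ that defect permits $P_1>956$, while the unconstrained maximum is below $986$. A barcode can therefore be close to empty in bottleneck distance and still have nearly the largest possible total persistence.

**Among the three conditions, only the minimum changes the exponent.** For fixed $\delta$ or $\sigma$ the maximum remains of order $N^k$. Under (c) it is $O(N)$ in every degree, with the optimal constant $\mu_k(m)$. This constant vanishes exactly when $m\ge1/(2k)$. For loops,
$$\mu_1(m)=\max_d\Big(1+m-\frac1d-dm\Big)\le(1-\sqrt m)^2,$$
with equality when $m^{-1/2}$ is an integer.

**Length normalization.** Every attention matrix satisfies $P_1\le P_0\le N-1$. The superlinear growth of 1D persistence fitted in two settings by Anonymous (2026, Table 11) therefore cannot continue to arbitrary lengths. Dividing $P_1$ by $N$ matches its worst-case scale. In degree $k$ the corresponding divisor is $N^k$.

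## 5 DISCUSSION

**What a barcode costs.** A loop's birth is paid for out of some token's row. Its death can be shared: one edge from an anchor to the sink fills arbitrarily many loops. This difference is why the inverse problem in degree one is, at fixed resolution, a packing problem for births alone.

**Limitations.** These results describe what attention matrices can do. They do not show that trained models approach the extremes, and they say nothing about detection accuracy. They depend on the distance $1-\max(A,A^\top)$. The constructions use zero entries, which finite softmax logits only approximate. The inverse theorem concerns degree one; we do not characterize barcodes in higher degrees, or the 0D and 1D barcodes jointly. Theorem 3(a) is proved exact only for $k=1$, and the constants in Theorem 3(b) are not optimized.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Full proofs are in Appendix A, and none relies on computer calculation.

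## AI USE STATEMENT

An AI system derived the results and wrote the text.

## A PROOFS

For a graph $G$ on the tokens, $G[n]$ is the subgraph induced on $\{0,\dots,n-1\}$. We write $e_u(t)=\#\{v<u:A_{uv}\ge t\}$ for the number of earlier neighbors of $u$ in $G_t$. Levels $t$ lie in $(0,1]$ unless stated otherwise.

### A.1 TWO COUNTING LEMMAS

For $k\ge1$ and a vertex $v$ of a graph $G$, let $L_v$ be the subgraph induced on its neighbors. Mayer–Vietoris and Fact 2 give
$$\beta_k(G)-\beta_k(G-v)\le\beta_{k-1}(L_v)\le g(\deg v).\tag{1}$$
We also have
$$\tau_{k+1}(n)=\sum_{u<n}g(d_u).\tag{2}$$
Indeed, for $u\ge k+1$, passing from $T_{k+1}(u)$ to $T_{k+1}(u+1)$ adds a vertex to a smallest class. The other $k$ classes form a balanced partition of $d_u$ vertices, so $\tau_{k+1}(u+1)-\tau_{k+1}(u)=g(d_u)$. For $u\le k$ both sides of this last equation vanish.

**Lemma 1** (Prefix bound). *Let $k\ge1$, and let $G$ be a graph on the tokens in which each $u$ has at most $e_u$ earlier neighbors. For every $0\le n\le N$,*
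$$\beta_k(G)\le\sum_{u<n}g(d_u)+\sum_{u\ge n}g(e_u).$$

*Proof.* Bound $\beta_k(G[n])$ by Fact 2 and (2). Then add the remaining tokens in order, applying (1) each time. □

Let $\nu(t)$ be the number of bars of $\mathrm{dgm}_1(A)$ with birth at least $t$, including those that have already died at level $t$. The *cycle rank* of a graph $G$ on $N$ vertices is $|E(G)|-(N-1)+\beta_0(G)$.

**Lemma 2** (Counting births). *The number $\nu(t)$ is at most the cycle rank of $G_t$. For every $0\le n\le N$,*
$$\nu(t)\le\tau_2(n)+\sum_{u\ge n}[e_u(t)-1]_+ .$$

*Proof.* Insert the edges of $G_t$ one at a time, in non-increasing order of weight. This refines the filtration down to level $t$, so the refined filtration has at least $\nu(t)$ bars in degree one.

When an edge is inserted, the first homology of the new flag complex relative to the old one is spanned by that edge. So at most one bar is born. None is born if the edge completes a triangle, since it is then a relative boundary. None is born if it joins two components, since no 1-cycle then contains it.

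Let $F$ consist of the edges that complete no triangle when inserted. It is triangle-free, and at every stage it has the same components as the graph of all inserted edges. Thus $\nu(t)$ is at most the number of edges of $F$ that do not join two components. This number is the cycle rank of $F$, which is at most that of $G_t$. It also equals $\beta_1(F)$, because $F$ has no triangles. Apply Lemma 1 to $F$ with $k=1$, where $g(e)=[e-1]_+$. □

### A.2 THEOREM 1

**Proof of (a).** From each row $u\ge1$ remove the diagonal entry and one largest entry $r_u=\max_{v<u}A_{uv}$. Call the remaining entries $A_{uv}$, $v<u$, *spare*. Row $u$ has exactly $[e_u(t)-1]_+$ spare entries of size at least $t$.

By Lemma 2 with $n=0$, for every $t$ there are at least as many spare entries of size at least $t$ as births of size at least $t$. Hence the $j$-th largest birth is at most the $j$-th largest spare entry. Assign each bar to the row of the corresponding entry.

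The births assigned to row $u$ have maximum at most $r_u$ and sum at most $1-r_u$, so they fit in a row. Rows 0 and 1 have no spare entries. Therefore $\mathrm{pack}(\mathcal B)\le N-2$.

Next, $\int_0^1|E(G_t)|\,dt=\sum_{v<u}A_{uv}\le N-1$. The cycle-rank bound gives
$$\sum_ix_i=\int_0^1\nu(t)\,dt\le\int_0^1\big(|E(G_t)|-(N-1)+\beta_0(G_t)\big)\,dt\le P_0 .$$
Also $P_1=\sum_i(x_i-y_i)\le\sum_ix_i$. The remaining inequalities are Fact 1. □

**Proof of (b).** Fix a partition of $\mathcal B$ into $\mathrm{pack}(\mathcal B)$ parts that each fit in a row. In particular, every birth is at most $\frac12$.

*Step 1: the matrix.* For each distinct death $y$, let $h_y$ be the largest number of bars with death $y$ in a single part. Then $h_y\le\lfloor1/x_y\rfloor$. Create $h_y$ *anchors* of level $y$. Assign every bar to an anchor whose level is its death, so that the bars of one part go to distinct anchors. Every anchor is used, by the definition of $h_y$.

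After token 0, list the following tokens in order.

- Each anchor $z$ of level $y$ has $A_{z0}=y$ and $A_{zz}=1-y$.
- Each anchor $z$ has a *partner* $z'$. Here $A_{z'z}$ is the largest birth assigned to $z$, and the rest of the row goes to token 0.
- Each part has a *carrier* $u$. For each bar $i$ of the part, assigned to the anchor $z$, put $A_{uz}=x_i$. The rest of the row goes to token 0.
- Any remaining tokens attend only to token 0.

Token 0 and the first three groups use at most $1+2h(\mathcal B)+\mathrm{pack}(\mathcal B)\le N$ tokens. In every non-anchor row the sink entry is a largest entry. For partners this holds because births are at most $\frac12$, and for carriers it is the condition of fitting in a row.

*Step 2: the complex at level $t$.* Let $Y_t$ be the star formed by token 0 and the non-anchors adjacent to it. No later token attends to a non-anchor $u\ne0$, and $A_{u0}$ is a largest entry of its row. So every non-anchor outside $Y_t$ is isolated.

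Anchors are pairwise non-adjacent. Apart from isolated vertices, the flag complex is therefore obtained from the contractible complex $Y_t$ by attaching, for each anchor $z$, a cone on its link $L_z\subseteq Y_t$. Contracting $Y_t$ leaves a wedge of the suspensions of the non-empty links. Hence
$$H_1\cong\bigoplus_z\tilde H_0(L_z).$$
Let $z$ have level $y$. If $t\le y$, then $L_z$ is a star centered at 0 and contributes nothing. If $t>y$, then $L_z$ is the discrete set $\{u>z:A_{uz}\ge t\}$, which contains $z'$ whenever it is non-empty.

*Step 3: the barcode.* For a bar $i$ with carrier $u$ and anchor $z$, let $\gamma_i$ be the 4-cycle $0,u,z,z'$. It is present exactly when $t\le x_i$. For $y_i<t\le x_i$ it corresponds to $\pm([u]-[z'])\in\tilde H_0(L_z)$. Different bars at $z$ have different carriers, so by Step 2 the cycles $\gamma_i$ with $y_i<t\le x_i$ form a basis of $H_1$ at level $t$.

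For $0\le t\le y_i$, the triangles $0uz$ and $0z'z$ fill $\gamma_i$. The inclusion maps thus send each basis element to the basis element of the same name, or to zero once its death is reached. This proves $\mathrm{dgm}_1(A)=\mathcal B$.

*Step 4: the sink statistics.* If $1\le v<u$ and $A_{uv}>0$, then $v$ is an anchor and $A_{uv}=x_i$ for a bar $i$ assigned to $v$. In that case $A_{u0}\ge x_i>y_i=A_{v0}$, so the corresponding term of $\delta_0$ is $x_i-y_i$. Every bar occurs in this way, and hence $\delta_0=\ell(\mathcal B)$.

Carriers contribute $\sum_ix_i$ to $S_0$. Each anchor and each partner contributes at most one, and the remaining tokens contribute zero. □

**Proof of Corollary 1.** Replace each death $y$ by $y'=\epsilon(\lfloor y/\epsilon\rfloor+1)\in(y,y+\epsilon]$, and discard the bar if its birth is at most $y'$. Discarded bars have length at most $\epsilon$, so the resulting barcode $\mathcal B'$ is within bottleneck distance $\epsilon$ of $\mathcal B$. The packing number, the longest length and the sum of births do not increase. A bar with death $j\epsilon$ has birth greater than $j\epsilon$, so
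$$h(\mathcal B')\le\sum_{1\le j\le1/\epsilon}\frac1{j\epsilon}\le h_\epsilon .$$
Apply Theorem 1(b) to $\mathcal B'$. □

**Proof of Remark 1.** Choose $t>\frac13$ below all the deaths. Then $e_u(t)\le2$ for all $u$, so the cycle rank of $G_t$ is at most $\sum_u[e_u(t)-1]_+\le N-2$. In the proof of Lemma 2, the graph $F$ has cycle rank at least $n$. A bar can die only when a triangle appears, so each of the $n$ distinct deaths is the weight of an edge of $G_t$ outside $F$. Since $F$ and $G_t$ have the same components, $G_t$ has cycle rank at least $2n$. □

### A.3 PROPOSITION 1

*Membership in NP.* Suppose $A$ realizes $\mathcal B$. Let $Z$ consist of 0 and the endpoints of the bars. Round each off-diagonal entry down to an element of $Z$, and move the surplus to the diagonal.

For $t\le\max Z$, the new graph at level $t$ is $G_{t^+}$, where $t^+$ is the least element of $Z$ that is at least $t$. Above $\max Z$ it has no edges. A bar of $\mathcal B$ contains $t$ exactly when it contains $t^+$, so the barcode is unchanged. The rounded matrix is a certificate of polynomial size, and matrix reduction computes its 1D barcode in polynomial time.

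*The reduction.* Numerical three-dimensional matching is NP-complete (Garey & Johnson, 1979, problem SP16). Its input consists of positive integers $a_i,b_i,c_i<L$, for $1\le i\le n$, with total sum $nL$. It asks for a partition into $n$ triples of sum $L$, each containing one number from each list. Define the levels
$$\hat a_i=\frac14+\frac{10+a_i/(2L)}{400},\qquad \hat b_i=\frac14+\frac{-8+b_i/L}{400},\qquad \hat c_i=\frac14+\frac{-13+c_i/L}{400}.$$
We claim that these $3n$ births fit in $n$ rows exactly when the matching exists.

All the levels lie in $(\frac15,\frac13)$. So at most three fit in a row, and a packing into $n$ rows consists of triples. Call $400(x-\frac14)$ the *offset* of a level $x$. A triple fits exactly when its offsets, with the largest counted twice, sum to at most zero.

With two levels $\hat a$, this sum exceeds $30-13>0$. So every triple contains exactly one $\hat a$. With one $\hat a$ and two levels $\hat b$, the sum exceeds $20-16>0$. So every triple contains one level of each kind, and the sum is $(a+b+c)/L-1$. Since the total is $nL$, all these sums are non-positive exactly when all are zero. This proves the claim.

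Let $\mathcal B$ have these $3n$ births and six further births equal to $\frac13$, with every death equal to 0. Put $N=n+7$.

*A realization gives a matching.* Since $\tau_2(7)=6$, Lemma 2 gives $\nu(t)-6\le\sum_{u\ge7}[e_u(t)-1]_+$. For $t\le\frac13$, the left side counts the levels $\hat a_i,\hat b_i,\hat c_i$ that are at least $t$. The assignment in the proof of Theorem 1(a) now packs these levels into the $n$ rows $7,\dots,N-1$.

*A matching gives a realization.* Among tokens $0,\dots,6$, give weight $\frac13$ to every pair of opposite parity. Each row has at most three such entries; put the remainder on the diagonal. For each triple, add a token that attends to $0,2,4,6$ with weights $\hat a,\hat a,\hat b,\hat c$. These sum to one.

At positive levels the graph is bipartite, so no bar dies before level 0. Above $\frac13$ there are no edges. At $\frac13$ the graph $K_{4,3}$ appears and creates six bars. Each later token then creates one bar at each of its levels $\hat a,\hat b,\hat c$. The barcode is $\mathcal B$. □

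### A.4 THEOREM 2

For $0<\lambda\le1$ put $f_\lambda(d)=g(d)(1/d-\lambda)$, so that $\mu_k(\lambda)=\max_{d\ge1}f_\lambda(d)$. Since $g(1)=0$, this maximum is non-negative.

**Lemma 3** (Uniform rows are optimal). *For every token $u$ and every $0<\lambda\le1$,*
$$\int_\lambda^1g(e_u(t))\,dt\le\mu_k(\lambda).$$
*Suppose that $\mu_k(\lambda)>0$ and that $d$ is the unique maximizer of $f_\lambda$. Then equality forces $u$ to give weight $1/d$ to each of exactly $d$ earlier tokens.*

*Proof.* Let $a_1\ge\dots\ge a_u$ be the entries $A_{uv}$ with $v<u$, and put $a_{u+1}=0$. Define $\theta_d=d(a_d-a_{d+1})\ge0$. Then $a_j=\sum_{d\ge j}\theta_d/d$ and $\sum_d\theta_d=\sum_ja_j\le1$. Consequently
$$[a_j-\lambda]_+\le\sum_{d\ge j}\theta_d\,[1/d-\lambda]_+ .$$
We have $e_u(t)\ge j$ exactly when $a_j\ge t$. Since $g$ is non-decreasing and $g(0)=0$,
$$\int_\lambda^1g(e_u(t))\,dt=\sum_j\big(g(j)-g(j-1)\big)[a_j-\lambda]_+\le\sum_d\theta_d\,[f_\lambda(d)]_+\le\mu_k(\lambda).$$
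Under the stated hypothesis, equality in the last step forces $\theta_d=1$ at the maximizer and $\theta_j=0$ elsewhere. This is the uniform row. □

**Lemma 4** (Switching levels). *There are levels $\lambda_0\ge\lambda_1\ge\dots>0$, with $\lambda_u=1$ for $u\le2k$, such that for every $u\ge2k+1$ the integer $d_u$ is the unique maximizer of $f_{\lambda_u}$ and $f_{\lambda_u}(d_u)>0$.*

*Proof.* Let $d\ge2k-1$ and $q=\lfloor d/k\rfloor$. Passing from $T_k(d)$ to $T_k(d+1)$ enlarges a class of size $q$, and all other classes have size at least two. So $g(d)=(q-1)\Delta$ and $g(d+1)=q\Delta$ for some $\Delta>0$. Hence
$$f_\lambda(d+1)-f_\lambda(d)=\Delta\,(s_d-\lambda),\qquad s_d=\frac q{d+1}-\frac{q-1}d=\frac{d+1-q}{d(d+1)}>0 .$$

The sequence $s_d$ starts at $s_{2k-1}=1/(2k)$, and we claim that it strictly decreases. If $\lfloor(d+1)/k\rfloor=q+1$, the numerator is unchanged and the denominator grows. Otherwise $k\ge2$, and $s_d>s_{d+1}$ is equivalent to
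$$(d+1-q)(d+2)>d(d+2-q).$$
This reduces to $d+2>2q$, which holds because $2q\le d$.

Now let $d\ge2k$ and $s_d<\lambda<s_{d-1}$. The function $f_\lambda$ vanishes up to $2k-1$, strictly increases from there to $d$, and strictly decreases afterwards. The sequence $d_u$ is non-decreasing, with $d_{2k}=2k-1$ and $d_{2k+1}=2k$. We may therefore take $\lambda_u=\frac12(s_{d_u}+s_{d_u-1})$ for $u\ge2k+1$. □

**Proof of Theorem 2.**

*Step 1: upper bound.* For each $t$, the tokens with $\lambda_u\ge t$ form a prefix. Lemma 1 gives
$$\beta_k(G_t)\le\sum_{u:\,t\le\lambda_u}g(d_u)+\sum_{u:\,t>\lambda_u}g(e_u(t)).$$
Tokens $u\le2k$ always belong to the first sum and have $g(d_u)=0$. Integrating and applying Lemmas 3 and 4,
$$P_k\le\sum_{u=2k+1}^{N-1}\Big(\lambda_ug(d_u)+\int_{\lambda_u}^1g(e_u(t))\,dt\Big)\le\sum_{u=2k+1}^{N-1}\big(\lambda_ug(d_u)+f_{\lambda_u}(d_u)\big)=M_k(N).\tag{3}$$

*Step 2: attainment.* If $N<2k+2$, then $M_k(N)=0$ and there is nothing to prove. Otherwise let $A$ satisfy (i)–(iii), as the Turán head does. For $t\le1/(2k)$, the tokens with $td_u\le1$ form a prefix of length at least $2k+2$. The graph $G_t$ is a Turán graph with $k+1$ classes on this prefix, together with isolated vertices. By (2),
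$$\beta_k(G_t)=\sum_{u:\,td_u\le1}g(d_u).$$
Every non-zero term has $d_u\ge2k$, so the integral of this sum over $(0,1/(2k)]$ is $M_k(N)$. With Step 1, this gives $P_k=M_k(N)$.

*Step 3: equality determines the rows.* Let $N\ge2k+2$ and $P_k=M_k(N)$. Equality in (3) and Lemma 3 show that each $u\ge2k+1$ gives weight $1/d_u$ to exactly $d_u$ earlier tokens. For these tokens, (1) reads
$$\beta_k(G_t[u+1])-\beta_k(G_t[u])\le\beta_{k-1}(L_u(t))\le g(d_u)\,\mathbf 1\{td_u\le1\},\tag{4}$$
where $L_u(t)$ is the subgraph of $G_t$ induced on the earlier neighbors of $u$.

We have $\beta_k(G_t[2k+1])=0$ by Fact 2. Summing (4) over $u\ge2k+1$ and integrating thus gives $P_k$ on the left and $M_k(N)$ on the right. All terms are left-continuous step functions of $t$. So both inequalities in (4) are equalities for every such $u$ and every $t$.

*Step 4: the first $2k+2$ tokens.* Let $t\le1/(2k)$ and $F=G_t[2k+2]$. Equality in (4) for $u=2k+1$ gives $\beta_k(F)=1$. For each vertex $v$ we have $\beta_k(F-v)=0$, so (1) forces $\deg v\ge2k$. No vertex has degree $2k+1$, since the flag complex would then be a cone.

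Thus $F$ is the complement of a perfect matching, which is $T_{k+1}(2k+2)$. As $t$ varies in $(0,1/(2k)]$, these graphs are nested and have the same number of edges, so they coincide. Their edges therefore have weight at least $1/(2k)$, and their non-edges have weight zero.

*Step 5: the later tokens.* Let $G$ be the graph of all positive off-diagonal entries, which equals $G_t$ for small $t$. Suppose that $G[u]$ is $T_{k+1}(u)$ for some $u$ with $2k+2\le u<N$. The earlier neighbors of $u$ induce a complete multipartite graph. By equality in (4), its Betti number in degree $k-1$ is $g(d_u)>0$, so it has exactly $k$ non-empty classes.

The earlier non-neighbors of $u$ thus include a whole class. There are only $u-d_u=\lfloor u/(k+1)\rfloor$ of them, so they are exactly a smallest class. Giving $u$ the color of that class shows that $G[u+1]$ is $T_{k+1}(u+1)$. Induction from Step 4, together with Step 3, proves (i)–(iii).

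*Step 6: asymptotics.* For $k=1$ we have $d_u=\lceil u/2\rceil$ and $g(d_u)/d_u=1-1/d_u$, which gives the stated formula. For $k\ge2$ we have $d_u=ku/(k+1)+O(1)$ and $g(d)=(d/k)^k+O_k(d^{k-1})$. Hence
$$\frac{g(d_u)}{d_u}=\frac{u^{k-1}}{k(k+1)^{k-1}}+O_k(u^{k-2}),$$
and summing over $u$ completes the proof. □

### A.5 THEOREM 3

**Proof of (a).** In the Turán head, replace each weight $1/d_u$ by $w_u=\min(\delta,1/d_u)$ and move the surplus to the diagonal. All off-diagonal entries are at most $\delta$, so $\delta_0\le\delta$. The weights $w_u$ are non-increasing, so each $G_t$ is a Turán graph on a prefix together with isolated vertices. By (2), $P_k=\sum_ug(d_u)w_u$.

This sum differs from $M_k(N)$ only in terms with $d_u<1/\delta$. Since $d_u\ge u/2$, there are at most $2/\delta$ of them. Each loses at most
$$g(d_u)/d_u\le d_u^{k-1}/k^k\le\delta^{1-k}/k^k,$$
which proves the second inequality.

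Now let $k=1$ and let $A$ be any attention matrix with $\delta_0\le\delta$. By Fact 1, no bar is longer than $\delta$. A bar of length at least $t$ has birth at least $t$. Therefore $P_1\le\int_0^\delta\nu(t)\,dt$.

Put $\lambda'_u=1$ if $\delta d_u\le1$, and $\lambda'_u=\lambda_u$ otherwise. This sequence is non-increasing. Apply Lemma 2 with the prefix $\{u:\lambda'_u\ge t\}$, expand $\tau_2$ by (2), and integrate over $(0,\delta]$. A token with $\delta d_u\le1$ contributes $\delta g(d_u)$. By Lemmas 3 and 4, any other token contributes at most $\lambda_ug(d_u)+\mu_1(\lambda_u)=g(d_u)/d_u$. These contributions sum to the lower bound. □

**Proof of (b).** *Upper bound.* The hypothesis gives $S_0\le\sigma N$. For $k=1$, use $P_1\le S_0$ from Theorem 1(a).

Let $k\ge2$. For $t>\frac12$ we have $e_u(t)\le1$, so $\beta_k(G_t)=0$ by Lemma 1 with $n=0$. For $t\le\frac12$, the set $U_t=\{u\ge1:A_{u0}<t\}$ has at most $2S_0$ elements, and the flag complex of $G_t-U_t$ is a cone with apex 0.

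Restore the vertices of $U_t$ one at a time. Each link omits token 0, so it has at most $|E(G_t-0)|\,N^{k-2}$ cliques of size $k$. This number bounds its Betti number in degree $k-1$. By the first inequality in (1),
$$\beta_k(G_t)\le2S_0\,N^{k-2}\,|E(G_t-0)| .$$
Since $\int_0^1|E(G_t-0)|\,dt=\sum_{1\le v<u}A_{uv}\le S_0$, we obtain $P_k\le2S_0^2N^{k-2}\le2\sigma^2N^k$.

*Lower bound.* For $k=1$, take the Turán head on $n=\lfloor\sigma(N-1)\rfloor+1$ tokens and let all later tokens attend only to token 0. Then $S_0\le n-1\le\sigma(N-1)$. The later tokens are leaves, so $P_1=M_1(n)\ge(n-3)/2\ge\sigma N/4$.

For $k\ge2$, put $n=\lfloor N/2\rfloor$, $w=\sigma/(2n)$ and $r=\lfloor\sigma n/2\rfloor$, so that $1+n+r\le N$. Define the rows as follows.

- Color tokens $1,\dots,n$ cyclically with $k$ colors. Each gives weight $w$ to every earlier token of this group with a different color, and the rest, at least $\frac12$, to token 0.
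- The next $r$ tokens give weight $w$ to each of $1,\dots,n$ and the rest to themselves.
- The remaining tokens attend only to token 0.

Then $S_0\le n\sigma/2+r\le\sigma(N-1)$. For $t\le w$, the graph $G_t$ is complete $(k+1)$-partite apart from leaves. Its last class consists of token 0 and the $r$ tokens of the second group. Hence $P_k\ge w\,r\,g(n)$. The assumption $N\ge8k/\sigma$ gives $r\ge\sigma n/4$ and $g(n)\ge(N/(2k)-2)^k\ge(N/(4k))^k$, which proves the bound. □

**Proof of (c).** For $t\le m$, token 0 is adjacent to every other token, so $\beta_k(G_t)=0$. Lemma 1 with $n=0$ and Lemma 3 give
$$P_k\le\sum_{u=1}^{N-1}\int_m^1g(e_u(t))\,dt\le(N-1)\mu_k(m).$$

The lower bound is trivial if $\mu_k(m)=0$. Otherwise let $d$ maximize $f_m$, so that $2k\le d<1/m<N$. Color tokens $0,\dots,d-1$ cyclically with $k$ colors. Each token $u$ with $1\le u<d$ gives weight $1/d$ to every earlier token of a different color. If it has the color of token 0, it also gives weight $m$ to token 0. These weights sum to less than one, and the remainder goes on the diagonal. Each token $u\ge d$ attends uniformly to $0,\dots,d-1$.

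Every token gives token 0 at least $m$. For $m<t\le1/d$, the graph $G_t$ is complete $(k+1)$-partite, with the classes of $T_k(d)$ and one further class of size $N-d$. Therefore
$$P_k\ge(N-d-1)\,g(d)\Big(\frac1d-m\Big)\ge\Big(N-1-\frac1m\Big)\mu_k(m).\qquad\square$$
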